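# Strong Convergence for Variational Inequalities and the Split Equality Problem: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

Let $S=C\times Q$ be a product of nonempty closed convex sets in real Hilbert spaces, and let $G=[A,-B]$ be bounded and linear. Let $M$ be $\beta$-inverse strongly monotone, $f$ an $\alpha$-contraction, and $T$ a strongly positive bounded linear operator with coefficient $\bar\gamma>\gamma\alpha>0$. Suppose that the split equality problem and the variational inequality for $M$ on $S$ have a nonempty set $F$ of common solutions. We give a short proof that the iteration of Wu, Chen, and Shi,
$$w_{n+1}=P_S[\alpha_n\gamma f(w_n)+(I-\alpha_nT)P_S(I-\gamma_nG^*G)P_S(w_n-\lambda_nMw_n)],$$
converges strongly to the unique $p\in F$ with $\langle (T-\gamma f)p,w-p\rangle\ge0$ for all $w\in F$. We assume that $\{\alpha_n\}\subset(0,1)$ is a nonsummable null sequence of bounded variation, that $\{\lambda_n\}$ lies in a compact subinterval of $(0,2\beta)$, that $0<\gamma_n\le2/\|G\|^2$, and that $\alpha_n/\gamma_n\to0$. The last condition, and the use of $F$ rather than $S$ in the inequality, correct their statement, which is false as printed. Their variation conditions on $\lambda_n$ and $\gamma_n$ are not needed. The proof sums one inequality over a block of indices and uses neither asymptotic regularity, nor demiclosedness, nor a lemma on real sequences.

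## 1. Introduction and Preliminaries

In what follows $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed, and convex, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators. We write $H=H_1\times H_2$, $S=C\times Q$, and $G(x,y)=Ax-By$. The mappings $f,M,T:H\to H$ satisfy, for all $x,y\in H$,
$$\begin{gathered}
\|f(x)-f(y)\|\le\alpha\|x-y\|,\qquad \langle Tx,x\rangle\ge\bar\gamma\|x\|^2,\\
\langle Mx-My,x-y\rangle\ge\beta\|Mx-My\|^2,
\end{gathered}\tag{1}$$
where $0<\alpha<1$ and $\beta,\bar\gamma>0$. The operator $T$ is bounded and linear, but need not be self-adjoint. We fix $0<\gamma<\bar\gamma/\alpha$ and put $c=\bar\gamma-\gamma\alpha>0$.

The metric projection $P_S$ is nonexpansive, and $P_Sx$ is the only point of $S$ with $\langle x-P_Sx,y-P_Sx\rangle\le0$ for all $y\in S$. Hence, if $x'=P_S(x-\xi)$ and $y\in S$, then
$$\begin{aligned}
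\|x-y\|^2-\|x'-y\|^2&=\|x-x'\|^2+2\langle x-x',x'-y\rangle\\
&\ge\|x-x'\|^2+2\langle\xi,x'-y\rangle .
\end{aligned}\tag{2}$$

Moudafi's split equality problem (SEP) [1] extends the split feasibility problem of Censor and Elfving [2]. It asks for $x\in C$ and $y\in Q$ with $Ax=By$, so its solution set is $\Gamma=S\cap\ker G$. We set
$$\begin{gathered}
\mathrm{VI}(S,M)=\{q\in S:\langle Mq,y-q\rangle\ge0\ \text{for all }y\in S\},\\
F=\Gamma\cap\mathrm{VI}(S,M).
\end{gathered}$$
To find a point of $F$, Wu, Chen, and Shi [3] start from any $w_0\in H$ and iterate
$$w_{n+1}=P_S\big[\alpha_n\gamma f(w_n)+(I-\alpha_nT)P_S(I-\gamma_nG^*G)P_S(w_n-\lambda_nMw_n)\big].\tag{3}$$
Their main result, Theorem 6 of [3], assumes that $F\ne\emptyset$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n\in[a,b]\subset(0,2\beta)$, and $\gamma_n\in(0,2/\|G\|^2)$, and that all three parameter sequences have bounded variation. It asserts strong convergence to a point $p\in F$ with $\langle(T-\lambda f)p,w-p\rangle\ge0$ for all $w\in S$.

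That statement cannot be proved as printed. The undefined $\lambda$ is a misprint for $\gamma$, and Example 5 below shows that two substantive corrections are needed. First, the inequality must be taken over $F$, which is also what formula (32) of [3] gives. Second, the hypotheses allow $\gamma_n$ to vanish so quickly that the limit does not solve the SEP. We exclude this by requiring $\alpha_n/\gamma_n\to0$. Under the hypotheses of [3] the sequence $\{\gamma_n\}$ converges, and the new condition is automatic whenever its limit is positive, including the limit $2/\|G\|^2$.

Two methods are commonly used for results of this type. The first goes back to Wittmann [4] and Xu [5] and was developed in [6–8]. It is the method of [3]. Its shortest forms known to us are May's proof for a related iteration [9] and the reduction to Halpern's iteration by Aoyama and Kimura [10]. After proving boundedness, one derives a recursion for $\|w_{n+1}-w_n\|$ and solves it by a lemma on real sequences. One then identifies the weak cluster points by demiclosedness, and applies the lemma again to a recursion for $\|w_n-p\|^2$. The second method, due to Maingé [11] (see [12] for a recent finite-dimensional variant), avoids the first recursion and asks of $\{\alpha_n\}$ only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It cannot cover the whole range of [3], because these two conditions do not suffice when $\gamma_n\to2/\|G\|^2$ (Example 6).

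In the present paper we treat the whole corrected range with a single recursion. We sum it over a block of indices and take a weak limit of the weighted *means* of the iterates. Shifting the index changes such a mean by a vanishing amount, by summation by parts, so $\|w_{n+1}-w_n\|$ is never estimated. We also need no contraction estimate for (3), no limit operator, and no description of the fixed points of a composition. Since $\lambda_n$ and $\gamma_n$ are never compared with $\lambda_{n+1}$ and $\gamma_{n+1}$, two hypotheses of [3] disappear.

Several ingredients have precedents. Identifying weak limits of weighted means by monotonicity is the ergodic argument of Bruck [13] and Passty [14]. Shioji and Takahashi [15] used shift-invariant means, namely Banach limits, for Halpern's iteration, although together with asymptotic regularity. Blocks of fixed total step size are familiar from stochastic approximation [16]. Conditions comparing $\alpha_n$ with a vanishing step size appear, for other viscosity schemes, in [17]. Our contribution is to combine block means with the midpoint inequality (6) below, which remains informative at $\gamma_n=2/\|G\|^2$.

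Two textbook facts are needed, and we include their proofs.

**Lemma 1** (Minty [18]). *A point $q\in S$ belongs to $\mathrm{VI}(S,M)$ if and only if $\langle My,q-y\rangle\le0$ for all $y\in S$. In particular, $F$ is closed and convex.*

*Proof.* Necessity follows from the monotonicity of $M$. For sufficiency, take $y=q+t(x-q)$ with $x\in S$ and $0<t\le1$. Then $\langle My,x-q\rangle\ge0$. Let $t\to0$, using that $M$ is $1/\beta$-Lipschitz. $\square$

**Lemma 2.** *If $F\neq\emptyset$, there is exactly one $p\in F$ such that*
$$\langle(T-\gamma f)p,w-p\rangle\ge0\qquad\text{for all }w\in F.\tag{4}$$

*Proof.* The mapping $D=T-\gamma f$ is $c$-strongly monotone and $\eta$-Lipschitz, with $\eta=\|T\|+\gamma\alpha$. Thus $I-tD$ has Lipschitz constant at most $(1-2tc+t^2\eta^2)^{1/2}$, and $P_F(I-tD)$ is a contraction for small $t>0$. Its fixed points are exactly the solutions of (4) in $F$. $\square$

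## 2. Main Results

**Theorem 3.** *In the setting of Section 1, suppose that $F\ne\emptyset$. Let $\{w_n\}$ be generated by (3) from any $w_0\in H$, where $\alpha_n\in(0,1)$, $\lambda_n\in[a,b]\subset(0,2\beta)$, $\gamma_n>0$, and $\gamma_n\|G\|^2\le2$. Assume that*

(C1) $\alpha_n\to0$,

(C2) $\sum_n\alpha_n=\infty$,

(C3) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$,

(C4) $\alpha_n/\gamma_n\to0$.

*Then $\{w_n\}$ converges strongly to the point $p$ of Lemma 2. Thus the limit solves the SEP, satisfies $\langle Mp,w-p\rangle\ge0$ for all $w\in S$, and satisfies (4).*

*Proof.* Write (3) as $w_{n+1}=P_S(z_n+\alpha_nh_n)$, where
$$v_n=P_S(w_n-\lambda_nMw_n),\qquad z_n=P_S(v_n-\gamma_nG^*Gv_n),\qquad h_n=\gamma f(w_n)-Tz_n,$$
and put
$$d_n=\|w_n-p\|^2,\qquad r_n=d_n-\|z_n-p\|^2,\qquad g=\gamma f(p)-Tp .$$

*First, we bound $r_n$ from below.* For $y\in S$, (1) gives
$$\langle Mw_n-My,v_n-y\rangle\ge\beta\|Mw_n-My\|^2-\|Mw_n-My\|\,\|w_n-v_n\|\ge-\frac{\|w_n-v_n\|^2}{4\beta}.$$
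So (2) yields, with $\kappa=1-b/(2\beta)>0$,
$$\|w_n-y\|^2-\|v_n-y\|^2\ge\kappa\|w_n-v_n\|^2+2\lambda_n\langle My,v_n-y\rangle.\tag{5}$$
Since $Gp=0$ and $\gamma_n\|G\|^2\le2$, (2) also yields
$$\begin{aligned}
\|v_n-p\|^2-\|z_n-p\|^2&\ge\frac{\gamma_n}2\|G(v_n-z_n)\|^2+2\gamma_n\langle Gv_n,Gz_n\rangle\\
&=\frac{\gamma_n}2\|G(v_n+z_n)\|^2.
\end{aligned}\tag{6}$$
Take $y=p$ in (5) and use $\langle Mp,v_n-p\rangle\ge0$. We obtain $\|z_n-p\|\le\|v_n-p\|\le\|w_n-p\|$ and
$$r_n\ge\kappa\|w_n-v_n\|^2+\frac{\gamma_n}2\|G(v_n+z_n)\|^2.\tag{7}$$

*Next, we derive the recursion.* Since $h_n=g+\gamma(f(w_n)-f(p))-T(z_n-p)$, we have $\|h_n\|^2\le K(1+d_n)$ for a constant $K$, and
$$\langle h_n,z_n-p\rangle\le\langle g,z_n-p\rangle+\gamma\alpha d_n-\bar\gamma(d_n-r_n).$$
Expanding $d_{n+1}\le\|z_n-p+\alpha_nh_n\|^2$ therefore gives
$$d_{n+1}\le d_n-(1-2\bar\gamma\alpha_n)r_n+2\alpha_n\big(\langle g,z_n-p\rangle-cd_n\big)+K\alpha_n^2(1+d_n).$$
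By (C1), after discarding finitely many terms, we may assume that $4\bar\gamma\alpha_n\le1$ and $K\alpha_n\le c$. Then
$$d_{n+1}-d_n+\tfrac12r_n\le\alpha_n\big(2\langle g,z_n-p\rangle-cd_n+K\alpha_n\big).\tag{8}$$
The expression in parentheses is at most $2\|g\|\sqrt{d_n}-cd_n+c$. This never exceeds $L=c+\|g\|^2/c$, and it is negative when $d_n$ exceeds some constant $t_0$. Hence
$$d_{n+1}\le d_n+L\alpha_n\tag{9}$$
and $d_{n+1}\le\max\{d_n,t_0+L\}$. So $\{w_n\}$, $\{v_n\}$, $\{z_n\}$, and $\{h_n\}$ are bounded.

*Now we sum (8) over a block.* Suppose that $\ell=\limsup d_n>0$, and let $n\to\infty$ along a subsequence on which $d_n\to\ell$. Let $m=m(n)<n$ be the largest index with
$$s:=\sum_{k=m}^{n-1}\alpha_k\ge\frac{\ell}{2L}.$$
By (C2), $m$ exists for large $n$ and $m\to\infty$. By (C1), $s\to\ell/(2L)$. Denote weighted means over the block by
$$\mathsf E[\xi_k]=\frac1s\sum_{k=m}^{n-1}\alpha_k\xi_k,\qquad\text{and put}\qquad R=\frac1s\sum_{k=m}^{n-1}r_k .$$
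By (9), $d_k\ge d_n-Ls$ on the block, and $d_n-Ls\to\ell/2$. Also $\liminf(d_n-d_m)\ge0$, by the definition of $\ell$. Summing (8) over the block and dividing by $s$, we get
$$\frac{c\ell}2+\frac R2\le2\langle g,\mathsf E[z_k]-p\rangle+o(1).\tag{10}$$

*Finally, we show that the means have a weak cluster point in $F$.* By (10), $R$ is bounded. So (7), (C1), and (C4) give
$$\begin{aligned}
\kappa\,\mathsf E\big[\|w_k-v_k\|^2\big]&\le R\sup_{k\ge m}\alpha_k\to0,\\
\tfrac12\,\mathsf E\big[\|G(v_k+z_k)\|^2\big]&\le R\sup_{k\ge m}\frac{\alpha_k}{\gamma_k}\to0.
\end{aligned}\tag{11}$$
By the Cauchy–Schwarz inequality, $\mathsf E[\|w_k-v_k\|]\to0$ and $G\,\mathsf E[v_k+z_k]\to0$. Summation by parts, (C1), and (C3) give
$$s\,\mathsf E[w_{k+1}-w_k]=\alpha_nw_n-\alpha_mw_m+\sum_{k=m}^{n-1}(\alpha_k-\alpha_{k+1})w_{k+1}\to0.$$
Moreover, $\|w_{k+1}-z_k\|\le\alpha_k\|h_k\|\to0$ because $z_k\in S$. Thus the bounded means $\mathsf E[v_k]$, $\mathsf E[w_k]$, and $\mathsf E[z_k]$ differ by $o(1)$. Along a further subsequence they have a common weak limit $q$. Since $\mathsf E[v_k]\in S$ and $G\,\mathsf E[v_k+z_k]\to0$, we have $q\in S$ and $Gq=0$.

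Fix $y\in S$. By boundedness, the left side of (5) at index $k$ is at most $K_y\|w_k-v_k\|$ for a constant $K_y$. Hence
$$\langle My,v_k-y\rangle\le\frac{K_y}{2a}\|w_k-v_k\| .$$
Taking means and passing to the limit gives $\langle My,q-y\rangle\le0$. So $q\in F$ by Lemma 1.

Now (10) and (4) imply $0<c\ell/2\le2\langle g,q-p\rangle\le0$, a contradiction. Therefore $d_n\to0$. $\square$

When $M=G^*G$, condition (C4) is superfluous. The following statement contains Corollaries 7 and 8 of [3], with their variational inequality taken over $\Gamma$.

**Corollary 4.** *Let $G\ne0$, $\Gamma\ne\emptyset$, and $M=G^*G$. Let $\{\alpha_n\}\subset(0,1)$ satisfy (C1)–(C3), let $\lambda_n\in[a,b]\subset(0,2/\|G\|^2)$, and let $\gamma_n\in[0,2/\|G\|^2]$ be arbitrary. Then the sequence (3), with or without its outermost projection, converges strongly to the unique $p\in\Gamma$ such that $\langle(T-\gamma f)p,w-p\rangle\ge0$ for all $w\in\Gamma$.*

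*Proof.* Since $\|G^*Gx\|^2\le\|G\|^2\langle G^*Gx,x\rangle$, we may take $\beta=1/\|G\|^2$. Clearly $\Gamma\subseteq\mathrm{VI}(S,M)$. Conversely, if $q\in\mathrm{VI}(S,M)$ and $u\in\Gamma$, then $0\le\langle G^*Gq,u-q\rangle=-\|Gq\|^2$. So $F=\Gamma=\mathrm{VI}(S,M)$.

In the proof of Theorem 3, (C4) and the strict positivity of $\gamma_n$ were used only in the second line of (11), to obtain $Gq=0$. This now follows from $q\in\mathrm{VI}(S,M)$. The outermost projection entered only through $\|w_{n+1}-y\|\le\|z_n+\alpha_nh_n-y\|$ for $y=p$ and $y=z_n$, which also holds without it. $\square$

We close with the two examples announced in Section 1. In both, $H_1=H_2=H_3=\mathbb R$, $A=B=I$, $M=0$, $T=I$, $\alpha=1/2$, and $\beta=\bar\gamma=\gamma=\lambda_n=1$. In particular, $2/\|G\|^2=1$.

**Example 5** (the printed statement is false). Let $C=\mathbb R$, $Q=\{1\}$, and $f=0$. Then $F=\Gamma=\{p\}$ with $p=(1,1)$. For $w=(0,1)\in S$ and any $\lambda$, we have $\langle(T-\lambda f)p,w-p\rangle=-1$. So the inequality cannot hold on all of $S$, whatever the parameters are.

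For $w_n=(x_n,1)$, the iteration reads
$$x_{n+1}=(1-\alpha_n)\big(x_n+\gamma_n(1-x_n)\big).$$
Given $\theta>0$, choose
$$\alpha_n=\frac1{n+\theta+2},\qquad\gamma_n=\frac{\theta}{n+\theta+1},\qquad x_0=\frac\theta{\theta+1}.$$
All hypotheses of [3, Theorem 6] hold. Yet $x_n=x_0\neq1$ for every $n$, so the limit does not solve the SEP. The argument of [3] breaks down because the mappings $P_S(I-\gamma_nG^*G)$ converge to $P_S$, whose fixed point set is larger than $\Gamma$. Since $\alpha_n/\gamma_n\to1/\theta$, condition (C4) cannot be relaxed to $\limsup\alpha_n/\gamma_n\le\varepsilon$ for any $\varepsilon>0$.

**Example 6** (condition (C3) cannot be omitted). Let $C=Q=\mathbb R$ and $f\equiv(1,-1)$, so that $p=0$. Take $w_0=0$ and
$$\gamma_n=1-2^{-n-1},\qquad\alpha_{2j}=\frac1{j+2},\qquad\alpha_{2j+1}=2^{-j-1}.$$
Every hypothesis of Theorem 3 and of [3, Theorem 6] holds except (C3). Here $w_n=(t_n,-t_n)$ with
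$$t_{n+1}=\alpha_n-(1-\alpha_n)(1-2^{-n})t_n .$$
Hence $|t_n|\le1$ and
$$t_{2j+2}-t_{2j}=-\alpha_{2j}(1+t_{2j})+O(2^{-j}).$$
If $t_n\to0$, summing over $j$ would give $t_{2j}\to-\infty$. So $\{w_n\}$ does not converge to $p$. For related necessary conditions in Halpern's iteration, see Suzuki [19].
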